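# Maximum weight estimation of a normal component in a semiparametric mixture: a sharp dimension-free threshold

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Empirical null; Gaussian quadratic forms; identifiability; minimax rate; semiparametric mixture models.

*MSC 2020:* Primary 62G05; secondary 60E15, 62G35, 62H30

**Abstract:** We study a mixture of a $d$-variate normal law, with unknown mean, covariance and proportion $p$, and a background of arbitrary shape. Suppose that $p>1/2$ and that the background puts no mass on some unknown set of normal probability $s$. We find the exact threshold on $s$ above which the true component is always the unique heaviest normal law contained in the mixture. The threshold is explicit, does not depend on $d$, and decreases to $2\Phi(1)-1\approx0.683$ as $p\to1$. A local version holds for every $p$. For known $p>1/2$, the same threshold decides whether uniformly valid confidence sets can shrink at every such mixture. Above the threshold, a maximum weight estimator is consistent. It attains the minimax total variation rate $d/\sqrt n$ when $s$ exceeds the threshold by a fixed margin and the unknown set is described by a bounded number of quadratic inequalities. The main tool is a sharp inequality between the two error probabilities of quadratic discriminant analysis with equal priors.

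## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ from

$$H=pP+(1-p)F,\qquad P=N(\mu,\Sigma),\tag{1}$$

where $p\in(0,1)$, $\mu$, the positive definite matrix $\Sigma$ and the probability measure $F$ are all unknown. In multiple testing, $P$ is the empirical null and $F$ is the law of the non-null statistics. In sequential clustering, $P$ is the cluster being extracted and $F$ is the rest of the data.

Song, Nicolae, & Song (2010) considered the case $d=1$, $\mu=0$. One of their estimators selects the normal component that fits under the density with the largest weight, but they had no conditions under which this recovers the true component. Xiang, Yao, & Wu (2014) proposed minimum profile Hellinger distance estimation for a general parametric first component. Their theory treats a completely known first component, and they left identifiability with unknown parameters as an open problem.

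Available answers restrict the form of the background. Bordes, Delmas, & Vandekerkhove (2006), Hohmann & Holzmann (2013) and Ma & Yao (2015) take it to be univariate and symmetric. Cai & Jin (2010) take it to be a normal mixture and obtain logarithmic rates. With no restriction at all, an error of order $1-p$ is unavoidable (Chen, Gao, & Ren, 2018).

A different kind of condition says only that the background is absent somewhere. We call a Borel set $S$ *clean* if $F(S)=0$. The zero assumption of Efron (2007) is that a specified central interval is clean. When $P$ is known, any clean set with $P(S)>0$, even an unknown one, makes $p$ the largest weight with which $P$ fits under $H$. This fact underlies the literature on mixture proportions (Genovese & Wasserman, 2004; Blanchard, Lee, & Scott, 2010; Patra & Sen, 2016). When $P$ is unknown, a small clean set no longer suffices, because another normal law can become heavier than the true one by absorbing part of the background.

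In this article, we determine how large the clean set must be. For $p>1/2$, the true component is the unique heaviest one whenever

$$P(S)>s_*\{(1-p)/p\},$$

where $s_*$ is an explicit function. The bound is sharp in every dimension, and the shape and position of $S$ are arbitrary. The worst case already occurs in the univariate model with known mean, so an unknown mean vector and covariance matrix do not raise the threshold. We also give an estimator that is consistent under this condition alone. When $S$ is, for example, an unknown half-space or ellipsoid, it converges at the rate that is optimal for uncontaminated normal data.

These results rest on an inequality for two normal laws at a given total variation distance. We show that the errors of the Bayes rule with equal priors are most unbalanced when the laws differ only in the variance of one coordinate. As a limiting case, every nonconstant quadratic polynomial of a normal vector exceeds its mean with probability at least $2\Phi(-1)\approx0.317$. For positive semidefinite forms in centred variables, this constant is known from the extremal theory in Székely & Bakirov (2003). For indefinite forms, He et al. (2008) proved the bound $0.03$. To our knowledge, both the two-distribution inequality and the general limiting case are new.

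Section 2 defines the estimator and states the results. Section 3 gives values of the threshold and three applications, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. MAXIMUM WEIGHT ESTIMATION

### 2.1. Introduction of the Maximum Weight Estimator

Let $\mathcal N_d$ be the family of nondegenerate normal laws on $\mathbb R^d$. Write $\varphi_Q$ for the density of $Q\in\mathcal N_d$, $\Phi$ for the standard normal distribution function, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $C$ and $c$ denote positive absolute constants.

Define the *weight* of $Q\in\mathcal N_d$ in $H$ by

$$p_H(Q)=\max\{q:qQ\le H\}=\inf_{A:\,Q(A)>0}\frac{H(A)}{Q(A)}.\tag{2}$$

When the background ranges over all densities, the profile Hellinger distance of Xiang, Yao, & Wu (2014) vanishes at $(q,Q)$ exactly when $q\le p_H(Q)$. A fit of zero distance therefore does not single out a component, and we select the one of largest weight. This is also the principle behind the mixture index of fit of Rudas, Clogg, & Lindsay (1994).

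Let $\mathcal S_1$ consist of the sets $\{u>0\}$ and $\{u\ge0\}$, where $u$ is a polynomial of degree at most two. Let $\mathcal S_k$ consist of the sets obtained by unions and intersections from at most $k$ occurrences of members of $\mathcal S_1$. For $\delta\in(0,1]$, put

$$\varepsilon_k=C_1\left\{\frac{kd^2\log(2k)+\log(1/\delta)}{n}\right\}^{1/2}.\tag{3}$$

As shown in the Appendix, the absolute constant $C_1\ge2$ can be chosen so that, with probability at least $1-\delta$, the empirical measure $H_n$ satisfies

$$|H_n(A)-H(A)|\le\varepsilon_k\quad\text{for all }k\ge1\text{ and }A\in\mathcal S_k.\tag{4}$$

Following the construction of Blanchard, Lee, & Scott (2010) for a single reference law, we estimate (2) by

$$\hat p_n(Q)=\min\left\{1,\ \inf_{k\ge1}\ \inf_{A\in\mathcal S_k:\,Q(A)>0}\frac{H_n(A)+\varepsilon_k}{Q(A)}\right\}.\tag{5}$$

The *maximum weight estimator* is any $\hat P\in\mathcal N_d$ with $\hat p_n(\hat P)\ge\sup_Q\hat p_n(Q)-1/n$, together with $\hat p=\hat p_n(\hat P)$. Since $1/\hat p_n$ is Lipschitz in total variation, $\hat P$ may be selected among the laws with rational parameters. The estimator uses no knowledge of $p$ or of the clean set.

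### 2.2. Identifiability

For $\sigma>1$, the densities of $N(0,1)$ and $N(0,\sigma^2)$ cross at $\pm c_\sigma$, where

$$c_\sigma^2=\frac{\sigma^2\log\sigma^2}{\sigma^2-1}.$$

Put

$$s_\sigma=2\Phi(c_\sigma)-1,\qquad \tau_\sigma=2\{\Phi(c_\sigma)-\Phi(c_\sigma/\sigma)\},\qquad \lambda_\sigma=\frac1{\log\sigma^2}-\frac1{\sigma^2-1}.\tag{6}$$

Here $\tau_\sigma$ is the total variation distance between the two laws, and $0<\lambda_\sigma<1/2$. As $\sigma$ runs over $(1,\infty)$, $\tau_\sigma$ increases strictly from $0$ to $1$ and $c_\sigma$ increases strictly from $1$ to $\infty$. Thus

$$s_*(\tau_\sigma)=s_\sigma$$

defines a continuous, strictly increasing function $s_*$ on $(0,1)$, with limits $2\Phi(1)-1$ and $1$ at the endpoints.

The first theorem shows that $s_*$ is the exact threshold.

**Theorem 1.** *In parts 1 and 2, let $H$ be given by (1) and let $S$ be a clean set.*

1. *If $0<\tau<1$ and $P(S)>s_*(\tau)$, then $p_H(P)=p$, and $p_H(Q)<p$ for every $Q\in\mathcal N_d$ with $0<d_{\rm TV}(P,Q)\le\tau$.*
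2. *If $p>1/2$ and $P(S)>s_*\{(1-p)/p\}$, then $P$ is the unique maximizer of $p_H$ over $\mathcal N_d$, and the maximum is $p$.*
3. *Let $d\ge1$ and $p,\tau\in(0,1)$ with $\tau\le(1-p)/p$. There is a mixture (1) with a clean set of $P$-probability $s_*(\tau)$ in which some $Q\in\mathcal N_d$ has $d_{\rm TV}(P,Q)=\tau$ and $p_H(Q)\ge p$. For each $s<s_*(\tau)$, there is a mixture with a clean set of $P$-probability greater than $s$ in which some $Q\in\mathcal N_d$ has $d_{\rm TV}(P,Q)<\tau$ and $p_H(Q)>p$.*

Theorem 1 follows from the next result.

**Theorem 2.** *For every $d\ge1$, all distinct $P,Q\in\mathcal N_d$ and every $\sigma>1$,*

$$P(\varphi_Q\le\varphi_P)\le s_\sigma+\lambda_\sigma\{d_{\rm TV}(P,Q)-\tau_\sigma\}.\tag{7}$$

*In particular, $P(\varphi_Q\le\varphi_P)\le s_*\{d_{\rm TV}(P,Q)\}$. Equality holds for $P=N(0,I)$ and $Q=N(0,{\rm diag}(\sigma^2,1,\dots,1))$.*

**Corollary 1.** *If $Z$ has a law in $\mathcal N_d$ and $u$ is a nonconstant polynomial of degree at most two, then*

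$$2\Phi(-1)\le\Pr\{u(Z)>Eu(Z)\}\le2\Phi(1)-1.$$

*Both bounds are attained.*

**Remark 1.** Theorem 1 puts no restriction on the background of a competing component. If every competing decomposition is also required to have a clean set with $pP(S)>1/2$, uniqueness is elementary. Two such sets overlap in positive $H$-measure, and the two weighted normal densities agree on the overlap. This weaker form of uniqueness does not support inference when the clean set is an arbitrary Borel set, as Theorem 4 shows.

### 2.3. Finite Sample and Asymptotic Results

The next theorem bounds the estimation error. It also allows $S$ to be only approximately clean.

**Theorem 3.** *Let $H$ be given by (1), with $F$ arbitrary. On the event (4), we have $\hat p_n(P)\ge p$. On the same event, the following hold for all $k\ge1$, $S\in\mathcal S_k$ and $\tau\in(0,1)$ such that $\gamma=P(S)-s_*(\tau)>0$.*

1. *If $Q\in\mathcal N_d$, $d_{\rm TV}(P,Q)\le\tau$ and $0\le q\le\hat p_n(Q)$, then*
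$$|q-p|+p\,d_{\rm TV}(P,Q)\le C\gamma^{-3}\{\varepsilon_k+(1-p)F(S)+(p-q)_+\}.\tag{8}$$
2. *If $p>1/2$ and $\tau=(1-p)/p$, then (8) holds without the restriction on $d_{\rm TV}(P,Q)$, and*
$$|\hat p-p|+d_{\rm TV}(\hat P,P)\le C\gamma^{-3}\{\varepsilon_k+(1-p)F(S)\}.\tag{9}$$

For a clean $S$ and fixed $k$, $\gamma$ and $\delta$, the bound (9) is of order $d/\sqrt n$.

When $p$ is known, Theorem 3 also shows that $\hat{\mathcal C}_n=\{Q:\hat p_n(Q)\ge p\}$ contains $P$ with probability at least $1-\delta$, for every $F$ and $n$. The next result needs no regularity of the clean set.

**Corollary 2.** *Suppose that $p>1/2$ and that some clean Borel set has $P(S)>s_*\{(1-p)/p\}$. Take $\delta=n^{-2}$. Then, almost surely, $\hat p\to p$, $d_{\rm TV}(\hat P,P)\to0$, and the total variation diameter of $\hat{\mathcal C}_n$ tends to zero.*

The last theorem gives lower bounds for arbitrary procedures. Let $\mathscr H(p,s)$ be the class of decompositions (1) with proportion $p$ that have a clean set with $P(S)\ge s$.

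**Theorem 4.** *Let $p\in(1/2,1)$ be known and put $\tau=(1-p)/p$.*

1. *If $s\le s_*(\tau)$, there is a member of $\mathscr H(p,s)$ at which, for every $n$, any confidence set for $P$ with coverage at least $1-\delta$ throughout $\mathscr H(p,s)$ has diameter at least $\tau$ with probability at least $1-2\delta$.*
2. *Let $n\ge d^2$. For every estimator $\tilde P$, there is a mixture (1) with a clean set $S\in\mathcal S_1$ and $P(S)=1$ at which $d_{\rm TV}(\tilde P,P)\ge cd/\sqrt n$ with probability at least $1/2$.*

Hence, for $\delta<1/2$, uniformly valid confidence sets that shrink at every member of $\mathscr H(p,s)$ exist if and only if $s>s_*\{(1-p)/p\}$.

## 3. NUMERICAL VALUES AND APPLICATIONS

Table 1 lists values of the threshold computed from (6).

TABLE 1: The threshold as a function of the mixing proportion.

| $p$ | $\to1$ | 0.9 | 0.8 | 0.7 | 0.6 | $\to1/2$ |
|---|---|---|---|---|---|---|
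| $\tau=(1-p)/p$ | 0 | 1/9 | 1/4 | 3/7 | 2/3 | 1 |
| $s_*(\tau)$ | 0.683 | 0.736 | 0.797 | 0.865 | 0.938 | 1 |

**Example 1 (Multiple testing).** Let $d=1$ and $p=0.9$. The null is the unique heaviest normal component if non-null statistics never fall within $1.12$ null standard deviations of the null mean. The same is true if they all lie more than $0.64$ null standard deviations above it. The analyst need not know which situation holds. In either case, (9) shows that $\hat p\hat P(R)$ estimates $pP(R)$ at rate $n^{-1/2}$, uniformly over all rejection regions $R$. This quantity is the numerator of the marginal false discovery rate of $R$.

**Example 2 (Sequential clustering).** Suppose the background lies beyond an unknown hyperplane at Mahalanobis distance $2$ from the centre of a cluster. Then $P(S)=\Phi(2)>s_*(2/3)$. However small $p$ is, the cluster is the unique heaviest normal law within total variation distance $2/3$ of itself. Given a preliminary fit within distance $1/3$ of $P$, we may maximize (5) over the ball of radius $1/3$ around that fit. By (8), the resulting error is of order $d/(p\sqrt n)$.

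**Example 3 (Regression).** Let $P_\xi$ be the law of a covariate and a response, where the covariate has a fixed law $G$ and the response given $x$ has law $P_{\xi,x}\in\mathcal N_d$. Assume that $\xi\ne\xi'$ implies $P_{\xi,x}\ne P_{\xi',x}$ for $G$-almost every $x$. Normal linear regression with unknown variance has this property when $G$ gives no mass to proper linear subspaces. Since (7) is affine in the distance, it can be integrated over $x$ and holds for the pair $P_\xi,P_{\xi'}$. Parts 1 and 2 of Theorem 1 therefore hold for this family, with the same threshold and proof.

## 4. DISCUSSION

We have found the sharp condition on $p$ and $P(S)$ under which a normal component can always be recovered as the heaviest one. It requires no symmetry, smoothness or moments of the background. For a normal first component, this supplies an identifiability condition of the kind sought by Song, Nicolae, & Song (2010) and Xiang, Yao, & Wu (2014), in every dimension.

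The threshold is a worst-case statement, and particular mixtures below it may still have the true component as their heaviest one. We do not claim that (9) has the best dependence on $k$ or $\gamma$. We have not obtained a limit distribution or an efficient algorithm for large $d$. Thresholds for non-normal families also remain to be found.

## APPENDIX

*Proof of Theorem 1.* We use Theorem 2, which is proved next.

(1) Since $H\ge pP$ and $H(S)=pP(S)>0$, we have $p_H(P)=p$. Suppose $Q\ne P$ and $pQ\le H$. On subsets of $S$ we have $H=pP$, so $\varphi_Q\le\varphi_P$ almost everywhere on $S$. Thus

$$s_*(\tau)<P(S)\le P(\varphi_Q\le\varphi_P)\le s_*\{d_{\rm TV}(P,Q)\},$$

which forces $d_{\rm TV}(P,Q)>\tau$.

(2) If $pQ\le H$ and $A=\{\varphi_Q>\varphi_P\}$, then

$$p\,d_{\rm TV}(P,Q)=pQ(A)-pP(A)\le(1-p)F(A)\le1-p.$$

Part 1 with $\tau=(1-p)/p$ gives $Q=P$.

(3) Take $P=N(0,I)$, $Q=N(0,{\rm diag}(\sigma^2,1,\dots,1))$ and $q\ge p$. Put $M=\int(q\varphi_Q-p\varphi_P)_+$, and let $F$ have density $(q\varphi_Q-p\varphi_P)_+/M$. The set $S=\{q\varphi_Q\le p\varphi_P\}$ is clean, and $H\ge qQ$ whenever $M\le1-p$.

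For $q=p$ and $\tau_\sigma=\tau$, we get $M=p\tau\le1-p$ and $P(S)=s_*(\tau)$. This proves the first assertion. For the second, decrease $\sigma$ slightly, so that $M<1-p$ and $P(S)>s$. Both inequalities persist when $q$ is increased slightly. ■

*Proof of Theorem 2.* We write the two error probabilities as averages of angles along a path of steepest descent, and then compare the angles pointwise with those of a univariate pair. Inversion along such paths is classical (Lugannani & Rice, 1980). Lemma 1 extends the formula of Craig (1991) for the normal tail. Its parametrization of the path by the modulus follows an idea used by Kwaśnicki (2019) for Lévy exponents.

Let $L=\log(\varphi_Q/\varphi_P)$, $\alpha=P(L>0)$ and $\beta=Q(L<0)$. The set $\{L=0\}$ is Lebesgue null, so

$$P(\varphi_Q\le\varphi_P)=1-\alpha,\qquad d_{\rm TV}(P,Q)=1-\alpha-\beta.\tag{10}$$

After an affine change of variables, $P=N(0,I)$ and $Q=\bigotimes_jN(\mu_j,\sigma_j^2)$. Put $a_j=1-\sigma_j^{-2}<1$ and $m_j=\mu_j^2/(2\sigma_j^2)$, and discard the coordinates with $a_j=m_j=0$. For $a<1$ define, with the principal logarithm,

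$$g(a,z)=\frac{z(1-z)}{1-az},\qquad w(a,z)=\frac{\log(1-az)-z\log(1-a)}2=\int_0^a\frac{u\,g(u,z)}{2(1-u)}\,du.\tag{11}$$

A Gaussian integral gives $E_Pe^{zL}=e^{-W(z)}$ for $0\le{\rm Re}\,z\le1$, where

$$W(z)=\sum_jB_j(z),\qquad B_j(z)=w(a_j,z)+m_jg(a_j,z).\tag{12}$$

This formula extends $W$ holomorphically to the open upper half-plane $\mathbb H$. For $z=x+iy\in\mathbb H$,

$${\rm Im}\,g(a,z)=y\,\frac{1-2x+a|z|^2}{|1-az|^2}.\tag{13}$$

Let $\theta(z)=\arg z$ and $\eta(z)=-\arg(1-z)$. These are the angles at $0$ and $1$ of the triangle with vertices $0,1,z$.

**Lemma 1.** *On $[0,1]$, $W$ has a unique maximizer $x_0\in(0,1)$, and $v_0=W(x_0)>0$. The equation $W(z)=v$ has no solution in $\mathbb H$ for real $v\le v_0$ and exactly one solution $z(v)$ for $v>v_0$. Moreover, $z(v)\to x_0$ as $v\downarrow v_0$, and*

$$\alpha=\frac1\pi\int_{v_0}^\infty\theta(z(v))e^{-v}\,dv,\qquad\beta=\frac1\pi\int_{v_0}^\infty\eta(z(v))e^{-v}\,dv.\tag{14}$$

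*Proof.* Let $K\subset(-\infty,1)$ be the smallest closed interval containing $0$ and all $a_j$. By (11) and (12), $W(z)=\int g(a,z)\,\nu(da)$ for a nonzero finite positive measure $\nu$ on $K$ that dominates $|a|\,da/\{2(1-a)\}$ there.

On the open interval $U=\{x:ax<1\text{ for all }a\in K\}$, which contains $[0,1]$, we have $\partial_x^2g=-2(1-a)/(1-ax)^3<0$. So $W$ is strictly concave on $U$. Since $W(0)=W(1)=0$, the first assertion follows.

*The path.* On the semicircle $|z|=r$, (13) gives ${\rm Im}\,W=yJ(r,x)$, where

$$J(r,x)=\int\frac{1-2x+ar^2}{1-2ax+a^2r^2}\,\nu(da),\qquad -r<x<r.$$

The integrand has $x$-derivative $-2(1-a)/(1-2ax+a^2r^2)^2<0$. Hence $J$ is strictly decreasing in $x$, and its limits at $x=\pm r$ follow by monotone convergence.

As $x\uparrow r$, the limit is $W'(r)$ if $r\in U$. Otherwise $1/r\in K$ and $r>1$. The limiting integrand then has a double pole at $a=1/r$ with numerator $1-r<0$, so the limit is $-\infty$. Likewise, as $x\downarrow-r$, the limit is $W'(-r)>0$ if $-r\in U$. Otherwise it is $+\infty$, since the numerator at $a=-1/r$ is $1+r$.

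It follows that $J(r,\cdot)>0$ for $r\le x_0$. For $r>x_0$, the semicircle contains exactly one point $\zeta_r$ where $W$ is real. On that semicircle, ${\rm Im}\,W$ is positive to the left of $\zeta_r$ and negative to the right. The map $r\mapsto\zeta_r$ is smooth by the implicit function theorem. Since $J(x_0,x)>0$ for each $|x|<x_0$, continuity gives $\zeta_r\to x_0$ as $r\downarrow x_0$.

At $\zeta_r$, write $zW'(z)=A+iB$. In polar coordinates, $A=\partial_\theta{\rm Im}\,W=-y^2\partial_xJ>0$. Differentiating ${\rm Im}\,W(\zeta_r)=0$ gives $d\theta/d\log r=-B/A$, and then

$$\frac{dW(\zeta_r)}{d\log r}=A+\frac{B^2}A>0.$$

*Behaviour at infinity.* Let $\Gamma_r$ be the arc of the semicircle between $\zeta_r$ and the line ${\rm Re}\,z=x_0$. We claim that

$$\inf_{\Gamma_r}{\rm Re}\,W\to\infty\quad\text{as }r\to\infty.\tag{15}$$

By (11) and (12), uniformly in $\mathbb H$ as $|z|\to\infty$,

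$$W(z)=-\kappa_2z^2+\kappa_1z+\kappa_0\log|z|+O(1),$$

where $\kappa_1$ is real, $\kappa_0,\kappa_2\ge0$ and $\kappa_0+\kappa_2>0$.

If $\kappa_2>0$, the signs of ${\rm Im}\,W$ at arguments $\pi/3$ and $2\pi/3$ place $\Gamma_r$ between these arguments for large $r$. There ${\rm Re}\,W\ge\kappa_2r^2/2-O(r)$. If $\kappa_2=0$, then ${\rm Im}\,W(ir)=\kappa_1r+O(1)$, so $\kappa_1{\rm Re}\,\zeta_r\ge0$ for large $r$. Hence ${\rm Re}\,W\ge\kappa_0\log r-O(1)$ on $\Gamma_r$. This proves (15). In particular, $W(\zeta_r)$ increases from $v_0$ to $\infty$, which proves the assertions about $z(v)$.

*Inversion.* For real $l\ne0$, the integral $(2\pi i)^{-1}\int_{x_0-iR}^{x_0+iR}e^{zl}\,dz/z$ tends to $1\{l>0\}$ as $R\to\infty$. It is bounded by a constant times $e^{x_0l}$, uniformly in $R$ and $l$. Dominated convergence and conjugate symmetry give the first of the formulas

$$\pi\alpha=\lim_{R\to\infty}{\rm Im}\int_{x_0}^{x_0+iR}e^{-W(z)}\frac{dz}z,\qquad \pi\beta=\lim_{R\to\infty}{\rm Im}\int_{x_0}^{x_0+iR}e^{-W(z)}\frac{dz}{1-z}.$$

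The second follows on exchanging $P$ and $Q$, which replaces $z$ by $1-z$.

By Cauchy's theorem in $\mathbb H$, the vertical line can be replaced by the path $r\mapsto\zeta_r$. The connecting integrals over $\Gamma_r$ vanish as $r\to\infty$ by (15), and as $r\downarrow x_0$ because $\Gamma_r$ shrinks to $x_0$. On the path, $W=v$ is real, ${\rm Im}(dz/z)=d\theta$ and ${\rm Im}\{dz/(1-z)\}=d\eta$. Both angles are bounded and tend to zero as $v\downarrow v_0$, so integration by parts gives (14). ■

The next lemma removes the dimension and the means.

**Lemma 2.** *Let $z\in\mathbb H$.*

1. *If $0<a<1$ and $w(a,z)$ is real, then ${\rm Im}\,g(a,z)>0$.*
2. *If ${\rm Re}\,z>1/2$ and $W(z)$ is real, there is $a^*\in(0,1)$ such that $w(a^*,z)$ is real and $w(a^*,z)\le W(z)$.*

*Proof.* Fix $z=x+iy$ and omit it from the notation. The real-linear functional $T(\zeta)={\rm Im}(z\bar\zeta)/y$ is the identity on $\mathbb R$. Direct calculation and (13) give, for $a<1$,

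$$T(g(a))=\frac{(1-a)|z|^2}{|1-az|^2}>0,\qquad\psi(a):=\frac{{\rm Im}\,g(a)}{T(g(a))}=y\left\{\frac{|1-z|^2}{(1-a)|z|^2}-1\right\}.$$

The function $\psi$ is strictly increasing. By (11), $T(B_j)\ge0$ for all $j$, the function $M(a)=T(w(a))$ is strictly increasing on $[0,1)$, and

$${\rm Im}\,w(a)=\int_0^a\psi\,dM,\qquad0\le a<1.\tag{16}$$

If this integral vanishes for some $a>0$, then $\psi(a)>0$. This proves part 1.

Now let $x>1/2$, so that $\psi(a)<0$ for $a\le0$. By (16), ${\rm Im}\,w(a)$ first decreases and then increases on $[0,1)$. By (11), it tends to $\infty$ as $a\to1$. It therefore has a unique zero $a^*\in(0,1)$ and is negative on $(0,a^*)$. Note that $w(a^*)=M(a^*)$.

Since $W$ is real, some $j$ has ${\rm Im}\,B_j\ge0$. This index has $a_j>0$, because otherwise $B_j$ would be the integral of $g(u)$ against a nonzero positive measure on $u\le0$. We claim that $T(B_j)\ge M(a^*)$. This is immediate if $a_j\ge a^*$. If $a_j<a^*$, then ${\rm Im}\,w(a_j)<0$, which forces $\psi(a_j)>0$, and

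$$\psi(a_j)\,m_jT(g(a_j))\ge-{\rm Im}\,w(a_j)=\int_{a_j}^{a^*}\psi\,dM\ge\psi(a_j)\{M(a^*)-M(a_j)\}.$$

Dividing by $\psi(a_j)$ proves the claim. Hence $W=T(W)\ge T(B_j)\ge w(a^*)$. ■

It remains to compare the univariate pairs with each other. For $0<a<1$, the function $w(a,\cdot)$ is the function $W$ of the pair $N(0,1)$, $N(0,(1-a)^{-1})$. Put $\ell_a=-\log(1-a)$ and $t_a=1/a-1/\ell_a$. Then

$$\partial_zw(a,z)=\frac{a\ell_a(t_a-z)}{2(1-az)}.\tag{17}$$

The number $t_a$ is the mean of the density on $[0,1]$ proportional to $e^{\ell_au}$. It therefore increases strictly from $1/2$ to $1$. The maximum $v_a=w(a,t_a)$ is continuous and strictly increasing in $a$, by (11). For $v>v_a$, let $z_a(v)$ be the unique solution in $\mathbb H$ of $w(a,z)=v$, given by Lemma 1.

Fix $b\in(0,1)$ and define

$$\Lambda(z)=(1-t_b)\eta(z)-t_b\theta(z).$$

Put $\Lambda_a(v)=\Lambda(z_a(v))$ for $v>v_a$, and $\Lambda_a(v)=0$ for $0<v\le v_a$.

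**Lemma 3.** *The function $\Lambda_b$ is nonnegative and nondecreasing. Moreover, $\Lambda_a(v)\le\Lambda_b(v)$ for all $a\in(0,1)$ and $v>0$.*

*Proof.* The substitution $\zeta=\ell_a(1-az)/a$ turns $w(a,z)=v$ into

$$\log\zeta+1-\zeta=2(v-v_a),\qquad{\rm Im}\,\zeta<0.$$

Thus $\zeta$ depends only on $v-v_a$, and by Lemma 1 it tends to $1$ as $v-v_a\downarrow0$. Since $z_a(v)=1/a-\zeta/\ell_a$, the function $\Lambda_a(v)$ is continuous in $(a,v)$, including at $v=v_a$.

For $v>v_b$ and $z=z_b(v)$, (17) and part 1 of Lemma 2 give

$$\Lambda_b'(v)={\rm Im}\left\{\frac{z-t_b}{z(1-z)}\cdot\frac1{\partial_zw(b,z)}\right\}=\frac{2\,{\rm Im}\,g(b,z)}{b\ell_b|g(b,z)|^2}>0.$$

This proves the first assertion.

Next fix $v$. Where $v_a<v$, implicit differentiation with (11) and (17) shows that $z=z_a(v)$ satisfies

$$\frac{dz}{da}=\frac{z(1-z)}{(1-a)\ell_a(z-t_a)}.$$

Put $\rho={\rm Im}\,z/\{(1-a)\ell_a|z-t_a|^2\}>0$. Then

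$$\frac{d\theta}{da}=-(1-t_a)\rho,\qquad\frac{d\eta}{da}=-t_a\rho,\qquad\frac{\partial\Lambda_a(v)}{\partial a}=(t_b-t_a)\rho.$$

Where $v_a\ge v$, we have $\Lambda_a(v)=0$. By continuity, $a\mapsto\Lambda_a(v)$ is nondecreasing on $(0,b]$ and nonincreasing on $[b,1)$. ■

We can now complete the proof of Theorem 2. Take $b=1-\sigma^{-2}$, so that $1-t_b=\lambda_\sigma$. We claim that the path of the pair $P,Q$ satisfies

$$\Lambda(z(v))\le\Lambda_b(v)\quad\text{for all }v>v_0.$$

If ${\rm Re}\,z(v)\le1/2$, then $\eta\le\theta$, and the left side is negative because $t_b>1/2$. Otherwise Lemma 2 gives $z(v)=z_{a^*}(v^*)$ for some $v^*\le v$. Lemma 3 then yields

$$\Lambda(z(v))=\Lambda_{a^*}(v^*)\le\Lambda_b(v^*)\le\Lambda_b(v).$$

Let $\alpha_\sigma,\beta_\sigma$ be the error probabilities of the pair $N(0,1)$, $N(0,\sigma^2)$. Integrate the claim against $e^{-v}/\pi$, and use $\Lambda_b\ge0$ and (14) for both pairs. This gives

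$$\lambda_\sigma(\alpha+\beta)-\alpha\le\lambda_\sigma(\alpha_\sigma+\beta_\sigma)-\alpha_\sigma.$$

By (10), this is (7). Choosing $\sigma$ with $\tau_\sigma=d_{\rm TV}(P,Q)$ gives the second assertion, and the equality case follows from (6). ■

*Proof of Corollary 1.* Let $P$ be the law of $Z$, and assume $E_Pu=0$. For small $t>0$, the law $Q_t$ with density proportional to $e^{tu}\varphi_P$ is normal and differs from $P$. Its log-likelihood ratio is $tu-\log E_Pe^{tu}\le tu$. By Theorem 2,

$$P(u>0)\ge1-s_*\{d_{\rm TV}(P,Q_t)\}.$$

The right side tends to $2\Phi(-1)$ as $t\downarrow0$. Applying this to $-u$ gives the upper bound. For standard normal $Z$, the polynomials $\pm Z_1^2$ attain the bounds. ■

*Proof of Theorem 3.* We use two published results.

(a) For a class of Vapnik–Chervonenkis dimension $V$, with probability at least $1-\delta$,
$$\sup_A|H_n(A)-H(A)|\le C[\{V+\log(1/\delta)\}/n]^{1/2}$$
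(Devroye & Lugosi, 2001, Chapters 2–4).

(b) There is an absolute constant $C_0\ge1$ such that
$$P(|L|\le t\|L\|_{L^2(P)})\le C_0t^{1/2}$$
for every $P\in\mathcal N_d$, every nonzero polynomial $L$ of degree at most two, and every $t>0$ (Carbery & Wright, 2001).

Let $D=\binom{d+2}2$. By Sauer's lemma, $\mathcal S_1$ has at most $2(em/D)^D$ traces on $m\ge D$ points. There are at most $8^k$ formulas in unions and intersections with $k$ occurrences, so $\mathcal S_k$ has at most $16^k(em/D)^{kD}$ traces. Its dimension is therefore at most $Ckd^2\log(2k)$. Applying (a) with $\delta/(2k^2)$ for each $k$ proves that (4) has probability at least $1-\delta$.

Work on the event (4). Then $H_n(A)+\varepsilon_k\ge pP(A)$ for all $A\in\mathcal S_k$, so $\hat p_n(P)\ge p$.

Let $0\le q\le\hat p_n(Q)$. Put $\bar q=\max(p,q)$ and $\Delta=2\varepsilon_{k+1}+(1-p)F(S)+(p-q)_+$. By (4) and (5), every $A\in\mathcal S_{k+1}$ satisfies

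$$\bar qQ(A)-pP(A)\le(1-p)F(A)+2\varepsilon_{k+1}+(p-q)_+.\tag{18}$$

We have $\varepsilon_{k+1}\le2\varepsilon_k$ and $|q-p|=\bar q-p+(p-q)_+$. To prove (8), it is thus enough to show that

$$\bar q-p+p\,d_{\rm TV}(P,Q)\le C\gamma^{-3}\Delta.\tag{19}$$

The left side is at most $2$, so we may assume $\Delta\le\gamma/2$. If $Q=P$, take $A=S$ in (18). Assume from now on that $Q\ne P$, and let $L=\log(\varphi_Q/\varphi_P)$.

In part 1, Theorem 2 gives $P(L\le0)\le s_*(\tau)$. In part 2, (18) with $A=\{L>0\}$ gives $d_{\rm TV}(P,Q)\le\tau+2\Delta$. Since $\lambda_\sigma<1/2$, (7) then gives $P(L\le0)\le s_*(\tau)+\Delta$. In both cases,

$$P(S\cap\{L>0\})\ge\gamma/2.$$

We now apply (b), as Kontonis, Tzamos, & Zampetakis (2019) do for truncated normal data. Note that $d_{\rm TV}(P,Q)=E_P(1-e^L)_+\le\|L\|_{L^2(P)}$. With $t=\{\gamma/(4C_0)\}^2$, the set

$$A=S\cap\{L>t\,d_{\rm TV}(P,Q)\}\in\mathcal S_{k+1}$$

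therefore has $P(A)\ge\gamma/4$. By (18),

$$\Delta\ge\int_A(\bar qe^L-p)\,dP\ge\frac\gamma4\{\bar q-p+pt\,d_{\rm TV}(P,Q)\}.$$

This proves (19). Finally, (9) follows from (8) with $(q,Q)=(\hat p,\hat P)$, because $p>1/2$ and $p-\hat p\le1/n\le\varepsilon_k$. ■

*Proof of Corollary 2.* By the Borel–Cantelli lemma, (4) holds for all large $n$, almost surely. Put $\gamma=P(S)-s_*\{(1-p)/p\}$ and let $0<t<\gamma/2$. By regularity of Borel measures, there is a finite union $S'$ of open balls with $(P+F)(S\triangle S')<t$. Then $S'\in\mathcal S_k$ for some $k$, $F(S')<t$, and the margin of $S'$ exceeds $\gamma/2$.

Apply part 2 of Theorem 3 to $S'$, using (9) for the estimator and (8) with $q=p$ for $\hat{\mathcal C}_n$. Since $\varepsilon_k\to0$, the upper limits of the errors and of the diameter are at most $C\gamma^{-3}t$. Let $t\downarrow0$. ■

*Proof of Theorem 4.* (1) Take the first mixture in part 3 of Theorem 1. It belongs to $\mathscr H(p,s)$, so a valid confidence set $\mathcal C$ satisfies $H^n(P\in\mathcal C)\ge1-\delta$. The same mixture can be written as $H=pQ+(1-p)F'$, with $d_{\rm TV}(P,Q)=\tau$.

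We use the standard device of randomly discretizing $F'$. Let $F'_N$ be the empirical measure of $N$ independent draws from $F'$. Every realization of $pQ+(1-p)F'_N$ has a clean set of $Q$-probability one, so it belongs to $\mathscr H(p,s)$. Generate a sample from it by assigning to each observation an independent uniform index in $\{1,\dots,N\}$, which is used if that observation comes from the background. The indices are distinct with probability at least $1-n^2/N$. Given this event, and averaging over $F'_N$, the sample has law $H^n$. Hence

$$H^n(Q\in\mathcal C)\ge1-\delta-n^2/N.$$

Letting $N\to\infty$ shows that $\mathcal C$ contains both $P$ and $Q$ with probability at least $1-2\delta$.

(2) This is the known lower bound for estimating a normal law (Devroye, Mehrabian, & Reddad, 2020). We give the short argument in the form needed here. Let $F$ be the point mass at the origin, so that $\{\|x\|^2>0\}\in\mathcal S_1$ is clean.

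Put $m=d(d+1)/2$ and $\rho=d/(3\sqrt n)\le1/3$. By a volume argument, the Frobenius ball of radius $\rho$ in the symmetric matrices contains at least $8^m$ points $A$ at mutual distances at least $\rho/8$. Let $P_A=N(0,(I+A)^{-1})$. Its Kullback–Leibler divergence from $N(0,I)$ is at most $\|A\|_F^2\le\rho^2$, and mixing both laws with $F$ does not increase the divergence. By Fano's inequality, any rule for selecting $A$ has average error probability at least

$$1-\frac{n\rho^2+\log2}{m\log8}\ge\frac12.$$

For two distinct points $A,A'$, the log-likelihood ratio $L$ has variance at least $\frac12(3/4)^2\|A-A'\|_F^2$ under $P_A$. So $\|L\|_{L^2(P_A)}\ge\rho/16$. By (b), $|L|\ge c\rho$ with $P_A$-probability at least $1/2$. Hence $d_{\rm TV}(P_A,P_{A'})=E_{P_A}|e^L-1|/2$ is at least an absolute constant times $\rho$. Selecting the $P_A$ nearest to $\tilde P$ completes the proof. ■
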